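# Sharp Gauss Length Bounds for Monotonic Linear Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The training loss of a neural network often decreases along the segment from its initial to its trained parameters. Lucas et al. (2021) proved this Monotonic Linear Interpolation (MLI) property under three hypotheses: the loss is the squared error, the fit is exact, and the network output traces a curve of Gauss length below $\pi/2$. We prove an inequality that holds for every smooth, strongly convex loss, every endpoint and every Gauss length. For the squared error it gives the exact minimum Gauss length of every continuous loss curve. For each condition number $\kappa$ it gives the exact worst-case loss barrier, and the sharp threshold $2\arctan(\kappa^{-1/2})$ for the MLI property. We also bound the non-monotonicity of a dataset loss by the average Gauss length, with the best constant for the squared error, and determine the worst-case barrier for cross-entropy.

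## 1 Introduction

One way to inspect a loss landscape is to evaluate the loss on the segment $\theta_\alpha=(1-\alpha)\theta_0+\alpha\theta_T$ between the initial and trained parameters. For a network $f$ and an input $x$, this gives an output curve $z(\alpha)=f(x;\theta_\alpha)$ and a loss curve $\ell(\alpha)=\mathcal L(z(\alpha))$. The *MLI property*, observed by Goodfellow et al. (2014), is that $\ell$ is nonincreasing on $[0,1]$.

Lucas et al. (2021) related this property to the *Gauss length* $G(z)$, the total angle through which $z$ turns. Their main theorem says that $\ell$ is nonincreasing if $\mathcal L(z)=\|z-z^*\|^2$, $z(1)=z^*$, and $z$ is smooth with $G(z)<\pi/2$. Their experiments go well beyond this setting. They include classification losses, nonzero final losses, ReLU activations and larger Gauss lengths, and they average over a dataset.

We ask three questions. 1) How large a loss barrier can a given Gauss length produce? 2) What does the average Gauss length control? 3) What holds for cross-entropy? Our contributions are as follows.

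- We show that each peak of the loss curve costs an explicit amount of Gauss length, and that these costs add (Theorem 1). The bound is attained for every loss curve when $\kappa=1$, and for every one-bump loss curve when $\kappa>1$.
- We find the largest possible barrier as a function of the Gauss length, the condition number, and the initial and final losses (Theorem 2).
- We prove bounds for dataset averages (Theorem 3) and for cross-entropy (Theorem 4), with matching examples.

## 2 Related Work

**Monotonic linear interpolation.** Frankle (2020), Vlaar and Frankle (2021) and Lim et al. (2024) studied the property empirically. Wang et al. (2022) explained plateaus of the loss curve and proved monotonicity on a final interval for a particular model. We know of no earlier strengthening of the Gauss length theorem of Lucas et al. (2021).

**Total curvature.** The Gauss length is the total curvature of Milnor (1950), surveyed by Sullivan (2006). Buck and Simon (2003, Lemma 1.2) bounded the total curvature of an arc that leaves a sphere, reaches a larger concentric sphere and returns. This corresponds to Theorem 1(a) for the squared error and one peak with equal end values. We use the same reduction to three points. The proof of Theorem 4 adapts the classical spindle bound (Sullivan, 2006, Lemma 2.3) to increments of a curve.

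**Angles and condition numbers.** Wielandt's inequality limits how much a linear map can change an angle, and Lin and Sinnamon (2012) gave it in half-angle form. That form handles quadratic losses after a change of variables. Our key step, Lemma 7, shows that the resulting bound holds for all smooth, strongly convex losses with the same constant. Its proof takes a weighted sum of convexity inequalities, in the style of performance estimation (Taylor et al., 2015). The threshold $2\arctan(\kappa^{-1/2})$ is the complement of the classical Kantorovich angle.

## 3 The Gauss Length of a Loss Curve

All curves are continuous on $[0,1]$. A differentiable loss $\mathcal L:\mathbb R^d\to\mathbb R$ is *$\kappa$-conditioned* if, for some $\mu>0$, it is $\mu$-strongly convex and has a $\kappa\mu$-Lipschitz gradient. We subtract a constant so that $\min\mathcal L=0$. The squared error has $\kappa=1$. Other examples are weighted squared errors and cross-entropy with a quadratic penalty on the logits. Statements of optimality assume $d\ge2$.

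### 3.1 Measuring non-monotonicity

The *barrier* and the *total ascent* of a loss curve are
$$\Delta(\ell)=\max_{a\le b}\big(\ell(b)-\ell(a)\big),\qquad V(\ell)=\sup_{0=t_0<\dots<t_N=1}\ \sum_{j}\big(\ell(t_j)-\ell(t_{j-1})\big)_+ .$$
The barrier is the quantity $\min\Delta$ of Lucas et al. We have $\Delta\le V$, and each vanishes exactly when the MLI property holds.

### 3.2 Turning in function space

To include ReLU networks, we use Milnor's definition.

**Definition 1 (Gauss length).** $G(z)$ is the supremum of
$$\sum_{j=1}^{N-1}\angle\big(z(t_j)-z(t_{j-1}),\ z(t_{j+1})-z(t_j)\big)$$
over all $t_0<\dots<t_N$ with $z(t_{j-1})\ne z(t_j)$ for every $j$. A constant curve has $G=0$.

For a piecewise $C^2$ curve with nonvanishing velocity and unit tangent $\hat v$, this equals $\int\|\partial_\alpha\hat v\|\,d\alpha$ plus the turning angles at the corners (Milnor, 1950; Sullivan, 2006, §§2–3). It therefore extends the definition of Lucas et al.

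**Definition 2 (Peaks).** A *peak* of $\ell:[0,1]\to[0,\infty)$ is a triple $a<b<c$ with $\ell(b)>\max\{\ell(a),\ell(c)\}$. Its *angle* is
$$\sigma=\arccos\sqrt{\frac{\ell(a)}{\ell(b)}}+\arccos\sqrt{\frac{\ell(c)}{\ell(b)}}\ \in(0,\pi].$$
Peaks are *disjoint* if their open intervals $(a,c)$ are disjoint. Let
$$W_\kappa(\gamma)=2\arctan\big(\sqrt\kappa\,\tan(\gamma/2)\big),\qquad W_\kappa(\pi)=\pi,$$
which is an increasing bijection of $[0,\pi]$. Define
$$\Phi_\kappa(\ell)=\sup\sum_k W_\kappa^{-1}(\sigma_k),$$
where the supremum is over finite families of disjoint peaks, including the empty family.

**Theorem 1 (Every peak costs Gauss length).**

*(a) For every $\kappa$-conditioned loss $\mathcal L$ and every curve $z$,*
$$G(z)\ \ge\ \Phi_\kappa(\mathcal L\circ z).$$

*(b) For every continuous $\ell:[0,1]\to[0,\infty)$,*
$$\min\big\{G(z):\ \|z(\alpha)-z^*\|^2=\ell(\alpha)\text{ for all }\alpha\big\}=\Phi_1(\ell).$$

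*(c) Let $\ell\ge0$ be continuous, nondecreasing on $[0,b]$ and nonincreasing on $[b,1]$, and let $(0,b,1)$ be a peak of angle $\sigma$. For every $\kappa\ge1$ there are a $\kappa$-conditioned quadratic loss $\mathcal L$ and a two-edge polygonal curve $z$ with $\mathcal L\circ z=\ell$ and $G(z)=\Phi_\kappa(\ell)=W_\kappa^{-1}(\sigma)$.*

The proof is in Appendix A. For the squared error the picture is simple. The sublevel sets are concentric balls. A chord from an inner ball to the point $z(b)$ meets the level sphere through $z(b)$ at an angle of at least $\arccos\sqrt{\ell(a)/\ell(b)}$. The same applies on the way back down, and the curve must turn through both angles.

If $\ell(1)=0$, any increase of $\ell$ gives a peak $(a,b,1)$ of angle greater than $\pi/2$. So part (a) with $\kappa=1$ contains the theorem of Lucas et al. They noted that the converse of their theorem fails for individual output curves. Part (b) gives an exact converse for loss curves.

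## 4 Consequences & Extensions

The results of this section are proved in Appendix B.

### 4.1 How large can a barrier be?

**Theorem 2 (Exact worst-case barrier).** *Let $\mathcal L$ be $\kappa$-conditioned, let $G(z)\le G<\pi$, and put $\ell=\mathcal L\circ z$ and $\Gamma=\max\{W_\kappa(G),\pi/2\}$. Then*
$$\Delta(\ell)\le\left(\frac{\sqrt{\ell(1)}+|\cos\Gamma|\sqrt{\ell(0)}}{\sin\Gamma}\right)^2. \tag{1}$$
*For every choice of $\kappa$, $G$, $\ell(0)$ and $\ell(1)$, some such loss and curve attain equality. For $G\ge\pi$ there is no finite bound in terms of these four numbers.*

Each of the following cases removes one hypothesis of the earlier theorem.

**Other losses.** With an exact fit, the MLI property holds whenever
$$G(z)\le 2\arctan(\kappa^{-1/2}),$$
and no larger threshold is valid.

**Inexact fits.** Up to the same threshold, $\Delta(\ell)\le\ell(1)$, however large the initial loss is.

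**Larger Gauss lengths.** For the squared error with an exact fit and $\pi/2\le G<\pi$, we get $\Delta(\ell)\le\ell(0)\cot^2G$.

For a two-layer linear model, $z'$ is affine in $\alpha$, and Lucas et al. treat the case where $z'(0)$ and $z'(1)$ form an acute angle. Whenever these two vectors are nonzero and not opposite in direction, $G(z)$ is the angle between them, so (1) applies.

### 4.2 What does the average Gauss length control?

Lucas et al. found empirically that the average of the per-example Gauss lengths predicts monotonicity, a case outside their theorem. The next result covers such averages and allows individual Gauss lengths above $\pi$. Put
$$c_*=\max_{0<\beta\le\pi/2}\frac{\sin^2\beta}{2\beta}=0.3623\ldots$$

**Theorem 3 (Average Gauss length bounds total ascent).** *Let $\ell_i=\mathcal L_i\circ z_i$ for $i=1,\dots,n$, with each $\mathcal L_i$ $\kappa$-conditioned. Put $B_i=\max\ell_i$ and $\bar\ell=\frac1n\sum_i\ell_i$. Then*
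$$V(\bar\ell)\ \le\ \bar\ell(1)+\frac{c_*\sqrt\kappa}{n}\sum_{i=1}^nB_i\,G(z_i).$$
*The coefficient of $\bar\ell(1)$ is optimal. The coefficient $c_*\sqrt\kappa$ is optimal for $\kappa=1$, and for no $\kappa$ can it be reduced to $\sqrt\kappa/10$.*

### 4.3 What holds for cross-entropy?

The loss $\mathcal L(z)=\log\sum_{j=1}^Ke^{z_j-z_y}$, with $K\ge2$ classes and label $y$, has no minimizer. Here the direction of travel matters. For $w=z(1)-z(0)\ne0$ and $j\ne y$, define
$$\vartheta_j=\arcsin\frac{w_y-w_j}{\sqrt2\,\|w\|},\qquad 
H(G,\vartheta)=\begin{cases}0,&\vartheta\ge G,\\[2pt] \dfrac{\sin^2((G-\vartheta)/2)}{\sin G},&|\vartheta|<G,\\[6pt] |\sin\vartheta|,&\vartheta\le-G.\end{cases}$$

**Theorem 4 (Exact worst-case barrier for cross-entropy).** *Fix $w\ne0$ and $0\le G<\pi$. Over all curves with $z(1)-z(0)=w$ and $G(z)\le G$,*
$$\sup\Delta(\mathcal L\circ z)=\sqrt2\,\|w\|\max_{j\ne y}H(G,\vartheta_j).$$
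*Requiring $z(0)=0$ lowers the supremum by at most $\log K$.*

Thus $G(z)\le\min_j\vartheta_j$ guarantees the MLI property, and this threshold is sharp. If $w$ is a positive multiple of the centered label $e_y-\mathbf 1/K$, the threshold is $\arcsin\sqrt{K/(2K-2)}$, which exceeds $\pi/4$ for every $K$.

For $K\ge3$, no positive threshold works for all directions, even when the final loss is nearly zero. Given $G\in(0,\pi)$, choose $w$ with $0<\min_j\vartheta_j<G$, start at $z(0)=0$, and scale $w$ up. The final loss tends to zero while the worst-case barrier tends to infinity.

### 4.4 Do smoothness or training rule out the extremal curves?

The extremal curves in Theorems 2 and 4 have at most one corner, of angle below $\pi$. Rounding it preserves the Gauss length and changes the barrier arbitrarily little. Both bounds are therefore optimal among smooth curves too. The exact-fit case of (1) also remains optimal for trained networks.

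**Proposition 5 (Realization by gradient descent).** *Let $\mathcal L$ be $\kappa$-conditioned. Let $z$ be piecewise affine with nonzero velocities, $\mathcal L(z(1))=0$ and $\langle\nabla\mathcal L(z(0)),z'(0)\rangle<0$. There is a sequence of ReLU networks with two hidden layers, each trained to zero loss on one example by gradient descent, whose output curves converge uniformly to $z$ and whose Gauss lengths converge to $G(z)$.*

An extremal curve with $\ell(1)=0$ and a positive barrier starts at the minimizer of the loss along the line of its first edge. Prolonging that edge slightly backwards and reparametrizing gives the hypothesis, with the same Gauss length. The initializations here are designed, in the spirit of Czarnecki et al. (2019), and are not claimed to be typical.

## 5 Conclusion

The Gauss length criterion of Lucas et al. is one case of an inequality between the turning of an output curve and the peaks of its loss. This inequality characterizes the squared-error loss curves possible at each Gauss length and gives the exact worst-case barrier at each condition number. We have not determined the minimum Gauss length of a loss curve with several bumps when $\kappa>1$, where Theorem 1(a) gives a lower bound. Bounding the Gauss length produced by typical training is a separate question.

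## A Analysis of the Gauss Length

This appendix proves Theorem 1. Two lemmas give the cost of one peak, and a third constructs the extremal curves.

We use the following standard fact (Nesterov, 2004, Theorem 2.1.5). A differentiable convex function $h$ has an $M$-Lipschitz gradient if and only if $\frac M2\|\cdot\|^2-h$ is convex, and in that case
$$h(p)\ge h(q)+\langle\nabla h(q),p-q\rangle+\frac1{2M}\|\nabla h(p)-\nabla h(q)\|^2\quad\text{for all }p,q. \tag{2}$$

### A.1 The cost of one peak

**Lemma 6.** *Let $h$ be convex with a $2$-Lipschitz gradient and $\min h=0$. Suppose that $A_i\ge\lambda_i>0$ for $i=1,2$, that $\lambda_1+\lambda_2=1$, and that $E:=1-\lambda_1^2/A_1-\lambda_2^2/A_2>0$. Then for all $p_1,p_2,q$,*
$$A_1h(p_1)+A_2h(p_2)-h(q)\ \ge\ -\frac{\|\lambda_1p_1+\lambda_2p_2-q\|^2}{E}.$$

**Proof.** Put $g=\frac12\nabla h(q)$ and $g_i=\frac12\nabla h(p_i)$. Applying (2) at $q$ and at a minimizer gives
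$$h(p_i)\ge h(q)+2\langle g,p_i-q\rangle+\|g_i-g\|^2,\qquad h(p_i)\ge\|g_i\|^2.$$
Add these with weights $\lambda_i$ and $A_i-\lambda_i$. Minimizing over $g_i$ shows that
$$\lambda_i\|g_i-g\|^2+(A_i-\lambda_i)\|g_i\|^2\ge(\lambda_i-\lambda_i^2/A_i)\|g\|^2.$$
Summing over $i$, we obtain
$$A_1h(p_1)+A_2h(p_2)-h(q)\ge2\langle g,\lambda_1p_1+\lambda_2p_2-q\rangle+E\|g\|^2.$$
Minimizing the right side over $g$ proves the claim. ∎

**Lemma 7 (A nonlinear Wielandt inequality).** *Let $\mathcal L$ be $\kappa$-conditioned, with $\mathcal L(q)>\max\{\mathcal L(p_1),\mathcal L(p_2)\}$. Put $\beta_i=\arccos\sqrt{\mathcal L(p_i)/\mathcal L(q)}$ and $\gamma=\angle(q-p_1,\,p_2-q)$. Then*
$$\beta_1+\beta_2\le W_\kappa(\gamma).$$

**Proof.** Translate and rescale the loss so that its minimizer is $0$ and $\mu=2$. Then
$$\mathcal L(z)=\|z\|^2+(\kappa-1)h(z),$$
where $h$ and $\|\cdot\|^2-h$ are convex and $\min h=h(0)=0$. For $\kappa=1$ take $h=0$. So $h$ satisfies the hypothesis of Lemma 6.

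The case $\gamma=\pi$ is trivial, and convexity of $\mathcal L$ excludes $\gamma=0$. We may therefore assume $c:=\cos W_\kappa(\gamma)\in(-1,1)$. The definition of $W_\kappa$ gives $\frac{1-c}{1+c}=\kappa\frac{1-\cos\gamma}{1+\cos\gamma}$, which rearranges to
$$\frac{2(\cos\gamma-c)}{1+c}=(\kappa-1)(1-\cos\gamma). \tag{3}$$
Write $s_i=\sin\beta_i>0$ and $c_i=\cos\beta_i\ge0$. Suppose for a contradiction that $\beta_1+\beta_2>W_\kappa(\gamma)$. Taking cosines,
$$c+s_1s_2>c_1c_2\ge0. \tag{4}$$

*Step 1: the weights.* Put $X_i=p_i-q$ and $x_i=\|X_i\|$, so that $\langle X_1,X_2\rangle=-x_1x_2\cos\gamma$. Define
$$\tau=\begin{cases}x_1/x_2,&c\ge0,\\ s_1/s_2,&c<0,\end{cases}\qquad A_1=\frac1{1+c\tau},\qquad A_2=\frac1{1+c/\tau},$$
$$\lambda_1=\frac{x_2}{x_1+x_2},\qquad\lambda_2=\frac{x_1}{x_1+x_2},\qquad \nu=-c\,\frac{x_1^2/\tau+\tau x_2^2}{2x_1x_2}.$$
If $c\ge0$, then $A_1=x_2/(x_2+cx_1)\ge\lambda_1$, likewise $A_2\ge\lambda_2$, and $\nu=-c$. If $c<0$, then (4) gives $|c|<s_1s_2\le\min\{\tau,1/\tau\}$. Hence $A_1,A_2>1$, and $\nu\ge-c$ by the AM–GM inequality. In both cases
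$$A_i\ge\lambda_i,\qquad\nu\ge-c.$$
Direct expansion gives
$$S:=A_1+A_2-1=A_1A_2(1-c^2)>0,\qquad E=\frac{2x_1x_2(1+\nu)}{(x_1+x_2)^2}>0,$$
with $E$ as in Lemma 6.

*Step 2: the quadratic part.* Complete the square in $q$, and use $A_1(A_2-1)=-A_1A_2c/\tau$ and $A_2(A_1-1)=-A_1A_2c\tau$:
$$\begin{aligned}
A_1\|p_1\|^2+A_2\|p_2\|^2-\|q\|^2
&\ge A_1x_1^2+A_2x_2^2-\frac{\|A_1X_1+A_2X_2\|^2}{S}\\
&=\frac{A_1(A_2-1)x_1^2+A_2(A_1-1)x_2^2+2A_1A_2x_1x_2\cos\gamma}{S}\\
&=\frac{2x_1x_2(\nu+\cos\gamma)}{1-c^2}\ \ge\ \frac{2x_1x_2(\cos\gamma-c)}{1-c^2}.
\end{aligned}\tag{5}$$

*Step 3: the remainder.* We have $\|\lambda_1X_1+\lambda_2X_2\|^2=2x_1^2x_2^2(1-\cos\gamma)/(x_1+x_2)^2$. Lemma 6 yields
$$A_1h(p_1)+A_2h(p_2)-h(q)\ge-\frac{x_1x_2(1-\cos\gamma)}{1+\nu}\ge-\frac{x_1x_2(1-\cos\gamma)}{1-c}. \tag{6}$$

*Step 4: the contradiction.* Add $\kappa-1$ times (6) to (5). By (3) the right sides cancel, so
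$$A_1\mathcal L(p_1)+A_2\mathcal L(p_2)\ge\mathcal L(q),\qquad\text{that is,}\qquad A_1c_1^2+A_2c_2^2\ge1.$$
Multiplying by $(1+c\tau)(1+c/\tau)>0$ and rearranging gives
$$0\ge1+c^2-c_1^2-c_2^2+c\,(s_1^2/\tau+\tau s_2^2).$$
The last term is at least $2cs_1s_2$. This follows from AM–GM if $c\ge0$, and is an equality by the choice of $\tau$ if $c<0$. Since $1-c_1^2-c_2^2=s_1^2s_2^2-c_1^2c_2^2$, we get
$$0\ge(c+s_1s_2)^2-(c_1c_2)^2,$$
which contradicts (4). ∎

### A.2 Extremal curves

A *run decomposition* of $\ell$ consists of points
$$0=b_0\le a_0<b_1<a_1<\dots<b_m<a_m\le b_{m+1}=1,\qquad m\ge0,$$
such that $\ell$ is nonincreasing on each $[b_k,a_k]$, nondecreasing on each $[a_k,b_{k+1}]$, and $(a_{k-1},b_k,a_k)$ is a peak for $1\le k\le m$. A piecewise linear function has a run decomposition made of its nodes, obtained by extending each run as far as possible. Write
$$v_k=\ell(a_k),\quad P_k=\ell(b_k),\quad\beta_k^-=\arccos\sqrt{v_{k-1}/P_k},\quad\beta_k^+=\arccos\sqrt{v_k/P_k},\quad\sigma_k=\beta_k^-+\beta_k^+.$$

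**Lemma 8.** *If a continuous $\ell\ge0$ has a run decomposition, there is a polygonal curve $\zeta:[0,1]\to\mathbb C$ with $|\zeta|^2=\ell$ and turning angles $\sigma_1,\dots,\sigma_m$. In particular, $G(\zeta)=\sum_k\sigma_k$.*

**Proof.** Put $\varphi_0=0$ and $\varphi_k=\varphi_{k-1}+\sigma_k$. On $[b_k,b_{k+1}]$ define
$$\zeta(\alpha)=e^{\mathrm i\varphi_k}\Big(\sqrt{v_k}+\mathrm i\,\operatorname{sgn}(\alpha-a_k)\sqrt{\ell(\alpha)-v_k}\Big). \tag{7}$$
This has $|\zeta|^2=\ell$ and moves monotonically along a line with direction $\mathrm ie^{\mathrm i\varphi_k}$. At $b_k$, for $1\le k\le m$, the two formulas give $\sqrt{P_k}\,e^{\mathrm i(\varphi_{k-1}+\beta_k^-)}$ and $\sqrt{P_k}\,e^{\mathrm i(\varphi_k-\beta_k^+)}$, which agree. The direction turns there by $\sigma_k\in(0,\pi]$. ∎

### A.3 Proof of Theorem 1

**Part (a).** Take disjoint peaks $(a_k,b_k,c_k)$. Inscribe in $z$ the polygon through all the corresponding points, merging consecutive vertices that coincide. Its turning angle at $z(b_k)$ is $\angle\big(z(b_k)-z(a_k),\,z(c_k)-z(b_k)\big)$, which is at least $W_\kappa^{-1}(\sigma_k)$ by Lemma 7. Its other turning angles are nonnegative. Hence $G(z)\ge\sum_kW_\kappa^{-1}(\sigma_k)$.

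**Part (b).** Assume $z^*=0$. By (a), it suffices to find a planar curve $\zeta$ with $|\zeta|^2=\ell$ and $G(\zeta)\le\Phi_1(\ell)$. If $\Phi_1(\ell)=\infty$, take $\zeta=\sqrt\ell$.

Otherwise, let $\ell_n$ be the piecewise linear interpolant of $\ell$ at the points $j/n$, and let $\zeta_n$ be its curve from Lemma 8. The peaks used in that construction lie at nodes, so they are disjoint peaks of $\ell$ with the same angles. Thus $G(\zeta_n)\le\Phi_1(\ell)$.

We show that the $\zeta_n$ are equicontinuous. Let $B=\max\ell$. Let $\Phi(s,t)$ be the supremum defining $\Phi_1(\ell)$, restricted to peaks whose three points lie in the open interval $(s,t)$. We claim that
$$|\zeta_n(t)-\zeta_n(s)|\le\sqrt B\,\Phi(s,t)+4\sqrt{\omega},\qquad\omega=\max_{[s,t]}\ell_n-\min_{[s,t]}\ell_n. \tag{8}$$
Cut $[0,1]$ at the points $a_k$ of $\ell_n$. On a piece $[a_{k-1},a_k]\subset(s,t)$, the length of $\zeta_n$ is $\sqrt{P_k}(\sin\beta_k^-+\sin\beta_k^+)\le\sqrt B\,\sigma_k$. The rest of $[s,t]$ is covered by at most two pieces, hence by at most four runs. By (7) and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, each of these runs contributes length at most $\sqrt\omega$ inside $[s,t]$. This proves (8).

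For fixed $s$, we have $\Phi(s,t)\to0$ as $t\downarrow s$. Otherwise there is $\delta>0$ such that every interval $(s,t)$ contains a finite disjoint family of total angle above $\delta$. Each family stays a positive distance from $s$, so we can choose infinitely many mutually disjoint ones. This contradicts $\Phi_1(\ell)<\infty$. The same argument applies for fixed $t$ as $s\uparrow t$.

Since $\ell_n\to\ell$ uniformly, (8) now gives equicontinuity at every point. Also $|\zeta_n|\le\sqrt B$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a curve $\zeta$ with $|\zeta|^2=\ell$. The turning angles of any polygon inscribed in $\zeta$ are limits of those of the polygons inscribed in $\zeta_n$ at the same times. Hence $G(\zeta)\le\Phi_1(\ell)$.

**Part (c).** Apply Lemma 8 with $m=1$, $a_0=0$, $b_1=b$ and $a_1=1$. Rotate $\zeta$ so that its edges have directions $e^{\mp\mathrm i\sigma/2}$. Set
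$$z=(\operatorname{Re}\zeta,\ \kappa^{-1/2}\operatorname{Im}\zeta,\ 0,\dots,0),\qquad\mathcal L(z)=\|z\|^2+(\kappa-1)z_2^2.$$
Then $\mathcal L\circ z=\ell$. The edges of $z$ point along $(\cos\frac\sigma2,\mp\kappa^{-1/2}\sin\frac\sigma2)$, so $G(z)=W_\kappa^{-1}(\sigma)\le\Phi_\kappa(\ell)$. Part (a) gives equality. ∎

## B Proofs of the Consequences and Extensions

### B.1 The worst-case barrier

**Proof of Theorem 2.** Assume $\Delta(\ell)>0$ and choose $a<b$ attaining it. Then $\ell(a)\le\ell(0)$, since otherwise replacing $a$ by $0$ would increase the gap. If $\ell(b)\le\ell(1)$, then $\Delta(\ell)\le\ell(1)$ and (1) holds.

Otherwise $(a,b,1)$ is a peak. Write its angle as $\beta_1+\beta_2$, in the order of Definition 2. Theorem 1(a) gives $0\le\beta_2\le\Gamma-\beta_1\le\pi$, so
$$\cos\beta_2\ge\cos\Gamma\cos\beta_1+\sin\Gamma\sin\beta_1.$$
Multiplying by $\sqrt{\ell(b)}$ gives
$$\sqrt{\ell(1)}\ge-|\cos\Gamma|\sqrt{\ell(a)}+\sin\Gamma\,\sqrt{\Delta(\ell)}, \tag{9}$$
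and (1) follows.

For equality, prescribe the end values $\ell_0,\ell_1\ge0$ and let $R$ be the right side of (1). If $\Gamma=\pi/2$ or $\ell_0=\ell_1=0$, take $\mathcal L=\|\cdot\|^2$ and the segment from $-\sqrt{\ell_0}\,e_1$ to $\sqrt{\ell_1}\,e_1$. It has Gauss length $0$ and barrier $\ell_1=R$.

In the remaining case $R>\ell_1$. Let $\ell$ rise linearly from $\ell_0$ to $\ell_0+R$ and then fall linearly to $\ell_1$. Then (9) is an equality with $a=0$, so the peak has angle $\Gamma=W_\kappa(G)$. Theorem 1(c) realizes $\ell$ with Gauss length $G$.

Finally, Theorem 1(c) realizes a bump of arbitrarily large height with Gauss length at most $\pi$. ∎

### B.2 Dataset averages

**Proof of Theorem 3.** Since $V(\bar\ell)\le\frac1n\sum_iV(\ell_i)$, it suffices to treat one curve, with $B=\max\ell$. Fix a partition, and take a run decomposition of the piecewise linear interpolant of $\ell$ on it. Put
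$$U^-=\sum_{k=1}^m(P_k-v_{k-1}),\qquad U^+=\sum_{k=1}^m(P_k-v_k).$$
Then $U^--U^+=v_m-v_0$. So the positive increments on the partition sum to
$$U^-+\ell(1)-v_m=\tfrac12(U^-+U^+)+\ell(1)-\tfrac12(v_0+v_m).$$
By the definition of $c_*$,
$$\tfrac12(U^-+U^+)=\tfrac12\sum_kP_k(\sin^2\beta_k^-+\sin^2\beta_k^+)\le c_*B\sum_k\sigma_k.$$
Concavity of $\arctan$ on $[0,\infty)$ gives $W_\kappa(\gamma)\le\sqrt\kappa\,\gamma$. Hence $\sum_k\sigma_k\le\sqrt\kappa\,G(z)$ by Theorem 1(a), and the bound follows.

For optimality take $n=1$. A segment starting at the minimizer has $G=0$ and $V=\ell(1)$, so the coefficient of $\ell(1)$ cannot be lowered.

Next, let $\beta_*$ attain $c_*$ and put $v=\cos^2\beta_*$. Let $\ell$ be piecewise linear with successive values $v,1,v,1,\dots,v,1,0$, where the value $1$ occurs $m$ times. Then $V(\ell)=m\sin^2\beta_*$. Lemma 8 realizes $\ell$ under the squared error with $G=(2m-1)\beta_*+\pi/2$, so $V/G\to c_*$ as $m\to\infty$.

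For general $\kappa$, use the successive values $\frac12,1,0$. Here $V=\frac12$, and Theorem 1(c) gives $G=W_\kappa^{-1}(3\pi/4)\le2(1+\sqrt2)/\sqrt\kappa<5/\sqrt\kappa$. ∎

### B.3 Cross-entropy

**Proof of Theorem 4.** Fix $a<b$ and put $X=z(b)-z(a)$ and $Y=w-X$. The nonzero vectors among $z(a)-z(0)$, $X$ and $z(1)-z(b)$ are the edges of an inscribed polygon. Their directions lie on a spherical path of length at most $G$, hence within angle $G/2<\pi/2$ of its midpoint. The circular cone of this half-angle is convex, so it contains both $X$ and $Y$. Therefore $\angle(X,Y)\le G$ when both are nonzero.

Fix $j\ne y$ and put $\vartheta=\vartheta_j$, $D=\|w\|$ and $g=\max\{G,|\vartheta|\}<\pi$. Write $X=xw/D+X_\perp$ with $X_\perp\perp w$, and let $\rho=\|X_\perp\|$. Then
$$\frac{X_j-X_y}{\sqrt2}\le-x\sin\vartheta+\rho\cos\vartheta. \tag{10}$$
If $g=0$, then $\rho=\vartheta=0$ and the right side vanishes.

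Suppose $g>0$. We have $\langle X,Y\rangle=x(D-x)-\rho^2$, and the parallelogram spanned by $X$ and $Y$ has area $D\rho$. The inequality $\sin(g-\angle(X,Y))\ge0$ therefore reads
$$\big(x(D-x)-\rho^2\big)\sin g-D\rho\cos g\ge0.$$
This also holds if $X=0$ or $Y=0$. Equivalently,
$$\Big(x-\frac D2\Big)^2+\Big(\rho+\frac D2\cot g\Big)^2\le\frac{D^2}{4\sin^2g}. \tag{11}$$
On this disc, the right side of (10) has maximum
$$\frac{D\,(1-\cos(g-\vartheta))}{2\sin g}=D\,H(G,\vartheta),$$
attained at
$$x=\frac D2-\frac{D\sin\vartheta}{2\sin g},\qquad\rho=\frac{D(\cos\vartheta-\cos g)}{2\sin g}\ge0. \tag{12}$$

Let $R=\sqrt2D\max_jH(G,\vartheta_j)\ge0$. We have shown that every difference $z_j-z_y$ increases by at most $R$ from $a$ to $b$. Hence so does $\log\sum_je^{z_j-z_y}$, which proves the upper bound.

For the lower bound, assume $R>0$ and take a maximizing $j$. Define $X$ by (12), choosing the direction of $X_\perp$ so that (10) is an equality. Then $X_j-X_y=R$. Consider the polygon $z_0,\ z_0+X,\ z_0+w$. If $|\vartheta|<G$, then $\rho>0$, and equality in (11) shows that its turning angle is $G$. If $\vartheta\le-G$, then $X=w$ and the polygon is a segment.

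For $z_0=te_j$, we have $\mathcal L(z_0+X)-\mathcal L(z_0)\to R$ as $t\to\infty$. For $z_0=0$, we have $\mathcal L(X)-\mathcal L(0)\ge R-\log K$. ∎

### B.4 Trained networks

**Proof of Proposition 5.** Write
$$z(\alpha)=z(0)+\alpha v_0+\sum_{j=1}^m(\alpha-t_j)_+v_j,\qquad0<t_1<\dots<t_m<1,$$
with $m\ge1$, allowing $v_m=0$. On a scalar input $x>0$, consider the network
$$f(x)=c+\sum_{j=0}^mv_j\big(u_j(wx)_++b_j\big)_+ .$$
Initialize it with these $v_j$, and with $w=1/x$, $u_j=1$, $b_0=0$, $b_j=-1-t_j$ for $j\ge1$, and $c=z(0)-v_0$. Its output is $z(0)$. The units $j\ge1$ are strictly inactive, so their parameters have zero gradient.

Put $r=-\langle\nabla\mathcal L(z(0)),v_0\rangle>0$, and take one gradient step on all parameters with step size $1/(rx^2)$. The derivative with respect to $w$ is $-rx$, so $w$ becomes $2/x$. The parameters $u_0,b_0,v_0,c$ change by $O(x^{-2})$.

Along the interpolation, $wx=1+\alpha$. For large $x$ the output curve is therefore $z(\alpha)+e(\alpha)$, where $e$ is a polynomial of degree at most three. Its coefficients are $O(x^{-2})$ and do not depend on $v_m$.

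Now replace the initial $v_m$ by $v_m-e(1)/(1-t_m)$. This leaves the gradient step unchanged and makes the output after that step exactly $z(1)$. The loss and gradient vanish there, so gradient descent has converged.

As $x\to\infty$, the output curve converges to $z$ in $C^2$ on each affine piece. Since the velocities of $z$ are nonzero, the Gauss length within each piece tends to zero and the corner angles converge to those of $z$. The total Gauss length therefore converges to $G(z)$. ∎
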